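\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\title{Deletion-Correcting Codes in Levenshtein's Reconstruction Model with Unique Error Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A codeword of length $n$ is sent through several channels, each of which deletes a different set of $t$ positions. We ask how many channels guarantee reconstruction for every code of minimum Levenshtein distance at least $\ell$. Junnila, Laihonen and Lehtil\"a introduced a multiset and a non-multiset version of this model and studied them without a code.

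For every alphabet, every $\ell\le t$ and $t=o(n^{2/3})$, we determine the number of channels in both models up to an additive error $o\bigl(\binom nt\bigr)$. For large $t$ in this range, half of the error patterns suffice once $\ell$ reaches about $0.67\sqrt t$ if the multiplicities of the outputs are known, and about $t/2$ if they are not. The non-multiset model also has a phase transition, whose order we find. The critical distance is asymptotic to $t/2$ when $t\to\infty$ and $t^3=o(n^2\log n)$, and to $t$ when $t^3/(n^2\log n)\to\infty$.
\end{abstract}

\noindent\textbf{Keywords:} Levenshtein's Sequence Reconstruction, Error Patterns, Deletion-Correcting Codes, Random Subsequences, Phase Transition, DNA-memory.

\section{Introduction}

\emph{Levenshtein's sequence reconstruction problem} \cite{Lev1,Lev2} asks how many erroneous copies of a codeword are needed to identify it. The problem arises in DNA-memories, where the data is protected by a code and is also read many times. Its central question is how the minimum distance of the code can be traded for the number of channels. We consider this question for deletion errors in the two error pattern models of Junnila, Laihonen and Lehtil\"a \cite{JLL}.

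Let $q\ge2$, $[1,n]=\{1,\dots,n\}$ and $u_+=\max\{u,0\}$. Logarithms are natural. A \emph{run} of a word is a maximal block of consecutive equal symbols. We write $\by\preceq\bx$ if $\by$ is a subsequence of $\bx$. A \emph{pattern} for $\bx\in\Z_q^n$ is a set $D\subseteq[1,n]$, and $\bx_D$ is the word which remains when the positions in $D$ are deleted. The \emph{Levenshtein distance} $d_L(\bx,\bx')$ of $\bx,\bx'\in\Z_q^n$ is $n$ minus the length of their longest common subsequence. Thus a code corrects $\ell-1$ deletions if and only if its minimum distance is at least $\ell$. Each channel makes exactly $t$ deletions, and $1\le\ell\le t\le n$.

In the \emph{traditional} model the channels must give distinct output words. There the case $\ell=1$ was solved by Levenshtein \cite{Lev2}, and the binary case $\ell=2$ by Gabrys and Yaakobi \cite{GY}; see \cite{WLF} for larger alphabets. Pham, Goyal and Kiah found the leading term for every distance.

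\begin{theorem}[\cite{PGK}]\label{thm:PGK}
For fixed $\ell\le t$, the largest number of common subsequences of length $n-t$ of two binary words of length $n$ at distance at least $\ell$ is $\frac{1}{(t-\ell)!}\binom{2\ell}{\ell}n^{t-\ell}+O(n^{t-\ell-1})$.
\end{theorem}

In the models of \cite{JLL} only the patterns must be distinct. The receiver sees the output words with their multiplicities in the \emph{multiset model}, and without them in the \emph{non-multiset model}. Let $\mu_\bx(\by)$ be the number of patterns of size $t$ with $\bx_D=\by$, and let $F(\bx,\bx')$ be the number of those with $\bx_D\preceq\bx'$. The largest numbers of channels which may fail to distinguish $\bx$ from $\bx'$ in the two models are
\[
N^{m}_{\bx,\bx'}=\sum_{\by}\min\{\mu_\bx(\by),\mu_{\bx'}(\by)\}
\qquad\text{and}\qquad
N^{nm}_{\bx,\bx'}=\min\{F(\bx,\bx'),F(\bx',\bx)\}.
\]
For the second formula, note that the larger family of patterns can be thinned to the size of the smaller one without losing a common output. Let $N_q^m(n,\ell,t)$ and $N_q^{nm}(n,\ell,t)$ be the maxima of these numbers over all pairs with $d_L(\bx,\bx')\ge\ell$. Adding one gives the number of channels which suffices for every $(\ell-1)$-deletion-correcting code. The non-multiset model without a code has been solved.

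\begin{theorem}[{\cite[Theorems 6 and 7]{JLL}}]\label{thm:JLL}
If $n\ge2t+2$, then $N_q^{nm}(n,1,t)=\binom nt-\binom{\lceil n/2\rceil-1}{t}$.
\end{theorem}

For the multiset model, \cite{JLL} settles $t=1$ and proposes extremal wordpairs for larger $t$. The study of codes is left open there. The later paper \cite{JLLP}, whose notation we adapt, treats insertion patterns and gives a code construction for one insertion. We know of no earlier determination of the leading terms for deletion patterns when $\ell\ge2$.

Our first result gives both leading terms. Let $Y_\alpha$ be a binomial random variable with $t$ trials and success probability $\alpha$, and put
\[
Q(t,\ell)=\min_{0\le\alpha\le1}\ \max_{b\in\Z}\ \Pr(b\le Y_\alpha<b+\ell).
\]

\begin{theorem}\label{thm:main}
Let $q\ge2$, $1\le\ell\le t\le n$ and $\delta=(t^3/n^2)^{1/8}$. Then
\[
\frac{N_q^{nm}(n,\ell,t)}{\binom nt}=2^{-t}\sum_{i=\ell}^t\binom ti+O(\delta)
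\qquad\text{and}\qquad
\frac{N_q^{m}(n,\ell,t)}{\binom nt}=1-Q(t,\ell)+O(\delta).
\]
The implied constants are absolute. In particular, the errors tend to zero if $t=o(n^{2/3})$.
\end{theorem}

For fixed $t$, a unit of distance therefore changes only the leading coefficient, whereas in Theorem \ref{thm:PGK} it saves a factor of order $n$. For growing $t=o(n^{2/3})$, the distance starts to matter at $\ell\approx t/2$ in the non-multiset model, but already at order $\sqrt t$ in the multiset model (Corollary \ref{cor:gauss}).

The exponent $2/3$ cannot be increased in the non-multiset model. Our second result finds the order of $t$ at which the behaviour changes.

\begin{theorem}\label{thm:threshold}
Fix $q\ge2$ and $0<\varepsilon<1/2$. Let $n\to\infty$ and $t\to\infty$, and put $\nu=N_q^{nm}(n,\ell,t)/\binom nt$.
\begin{enumerate}
\item[(i)] If $t^3=o(n^2\log n)$, then $\nu\to1$ for $\ell\le(1/2-\varepsilon)t$, and $\nu\to0$ for $\ell\ge(1/2+\varepsilon)t$.
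\item[(ii)] If $t^3/(n^2\log n)\to\infty$, then $\nu\to1$ for $\ell\le(1-\varepsilon)t$.
\end{enumerate}
\end{theorem}

Below the transition, every code thus copes with almost twice as many deletions as it corrects, from a vanishing fraction of the patterns. Above it, a code correcting $0.99t$ deletions may need almost all patterns, while a code correcting $t$ deletions needs only one.

A related problem is \emph{trace reconstruction}, where the deletions are independent and an arbitrary word is to be recovered from random outputs; see \cite{BVW} for a recent quasipolynomial bound. Our separate treatment of long runs follows an idea of Batu et al.\ \cite{BKKM}. The condition $\sqrt t\ll n/t$, which is our $t=o(n^{2/3})$, also underlies the algorithm of Chen et al.\ \cite{CDLSS}. Modifying the deletion process in order to keep track of runs is familiar from the work of Kanoria and Montanari \cite{KM}. Our main tool is a comparison of two words in both directions after their runs have been truncated. It shows that the long runs of two words which are hard to distinguish are paired with each other, in a way which does not depend on the pattern.

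The paper is organized as follows. Section \ref{sec:pairs} gives wordpairs which require many channels. In Section \ref{sec:greedy} we study how a random subsequence of one word can be embedded into another. Section \ref{sec:upper} contains the upper bounds.

\section{Wordpairs requiring many channels}\label{sec:pairs}

In this section $D$ is a uniformly random pattern of size $t$. By the comparison of sampling with and without replacement in \cite{DF}, for all $V\subseteq[1,n]$ and $J\subseteq\Z$ we have
\begin{equation}\label{eq:DF}
\bigl|\Pr(|D\cap V|\in J)-\Pr(Y_{|V|/n}\in J)\bigr|\le 4t/n .
\end{equation}

\subsection{Two runs}

The lower bounds of Theorem \ref{thm:main} come from the wordpairs of \cite[Lemma 14]{JLL}.

\begin{proposition}\label{prop:lower}
We have $N_q^{nm}(n,\ell,t)/\binom nt\ge\Pr(Y_{1/2}\ge\ell)-4t/n$ and $N_q^{m}(n,\ell,t)/\binom nt\ge1-Q(t,\ell)-5t/n$.
\end{proposition}
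\begin{proof}
We may assume that $t\le n/2$. Let $\bx=0^{a+\ell}1^b$ and $\bx'=0^a1^{b+\ell}$, where $a+b+\ell=n$. Their distance is $\ell$. We have $\bx_D\preceq\bx'$ if at least $\ell$ zeroes are deleted, and $\bx'_D\preceq\bx$ if at least $\ell$ ones are deleted. For $a=\lfloor(n-\ell)/2\rfloor$, both $a+\ell$ and $b+\ell$ are at least $n/2$, and the first bound follows from \eqref{eq:DF}.

For the second bound, let $\alpha$ attain the minimum in $Q(t,\ell)$. By symmetry we may assume that $\alpha\le1/2$. Take $a=\lfloor\alpha n\rfloor$. The output $\by$ with $a-i$ zeroes has
\[
\mu_\bx(\by)=\binom{a+\ell}{i+\ell}\binom{b}{t-i-\ell},\qquad
\mu_{\bx'}(\by)=\binom ai\binom{b+\ell}{t-i}.
\]
Among the outputs which occur, the ratio $\mu_\bx(\by)/\mu_{\bx'}(\by)$ is infinite for $i<0$ and zero for $i>t-\ell$. In between, it is proportional to $\frac{i!\,(t-i)!}{(i+\ell)!\,(t-i-\ell)!}$, which decreases. Hence, for some $i_0$, the smaller multiplicity is $\mu_{\bx'}(\by)$ when $i<i_0$ and $\mu_\bx(\by)$ when $i\ge i_0$. Put $H=|D\cap[1,a+\ell]|$ and $H'=|D\cap[1,a]|$. As $H\ge H'$,
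\[
N^m_{\bx,\bx'}\Big/\binom nt=\Pr(H'<i_0)+\Pr(H\ge i_0+\ell)\ge1-\Pr(i_0\le H'<i_0+\ell).
\]
It remains to use \eqref{eq:DF} and to couple $Y_{a/n}$ and $Y_\alpha$ so that they differ with probability at most $t/n$.
\end{proof}

\subsection{Growing runs}

In the previous wordpairs about half of the deletions are wasted. In the next ones almost all are useful, because each run is embedded into the preceding run of the other word.

\begin{proof}[Proof of Theorem \ref{thm:threshold}(ii)]
Put $\tau=t/n$, $\beta=(1-\varepsilon/2)\tau$ and $r^*=64\log n/(\varepsilon^2\tau)$. Let $r_0=\lceil(1-\varepsilon)t\rceil$ and $r_i=\lceil r_0(1-\beta)^i\rceil$, and let $h$ be the least index with $r_h\le r^*$. Then $h\le1+\beta^{-1}\log n=o(n)$ and
\[
r_0+\dots+r_h\le r_0/\beta+h+1\le(1-\varepsilon/2+o(1))n.
\]
Let $\bz$ be a binary word whose runs have lengths $r_h,r_{h-1},\dots,r_0$ in this order, and let $\bar\bz$ be its complement. Define
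\[
\bx=0^\iota(01)^m\bz,\qquad \bx'=0^\iota(01)^m\bar\bz,
\]
where $\iota\in\{0,1\}$ and $m$ make the length equal to $n$. For large $n$ we have $m\ge\varepsilon n/5$. One word ends in $0^{r_0}$ and the other in $1^{r_0}$. A common subsequence cannot use both of these blocks, so $d_L(\bx,\bx')\ge r_0\ge\ell$.

For $i<h$ we have $r_i-r_{i+1}\le\beta r_i+1\le(1-\varepsilon/4)\tau r_i$. The Chernoff bound holds for sampling without replacement \cite{Hoe}. Thus the run of length $r_i$ keeps more than $r_{i+1}$ symbols with probability at most $\exp(-\varepsilon^2\tau r_i/32)\le n^{-2}$. Otherwise it fits into the run of length $r_{i+1}$ of $\bar\bz$, which has the same symbol. So, with probability $1-o(1)$, what remains of $\bz$ is a subsequence of $a^{r_h}\bar\bz$, where $a$ is the first symbol of $\bz$.

Let $Z$ count those of the $m$ blocks $01$ which are deleted entirely. Then $\E Z\sim m\tau^2$, and $\E Z/r^*\to\infty$ by the assumption on $t$. The events counted by $Z$ are negatively correlated, so $Z\ge r_h$ with probability $1-o(1)$ by Chebyshev's inequality. Consequently, with probability $1-o(1)$,
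\[
\bx_D\preceq0^\iota(01)^{m-r_h}a^{r_h}\bar\bz\preceq\bx'.
\]
The same argument applies with $\bx$ and $\bx'$ exchanged.
\end{proof}

\section{Greedy embeddings}\label{sec:greedy}

Let $\bx$ and $\bx'$ be words, for now of arbitrary lengths, and let $D$ be a pattern for $\bx$. We call $D$ \emph{successful} for $(\bx,\bx')$ if $\bx_D\preceq\bx'$. Let $X_1,\dots,X_\rho$ be the runs of $\bx$. The run $X_k$ has symbol $a_k$ and length $r_k$, and $d_k$ of its symbols are deleted. It is \emph{erased} if $d_k=r_k$. The runs of $\bx'$ are denoted by $X'_j$ and their lengths by $r'_j$.

The \emph{greedy embedding} maps the symbols of $\bx_D$ from left to right, each to the first equal symbol of $\bx'$ after the previous image. So that it is always defined, we extend $\bx'$ by infinitely many runs of length one in which every symbol occurs infinitely often. No embedding places a symbol to the left of its greedy image. In particular, $D$ is successful if and only if the extension is not used.

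Let $g_k$ be the position of the last image coming from $X_1\cdots X_k$, or $0$ if there is none. Consider the first occurrence of $a_k$ after position $g_{k-1}$. Let $c_k$ be the number of positions strictly between $g_{k-1}$ and this occurrence. Call $X_k$ \emph{tense} if the $r_k$ symbols starting at this occurrence are not all equal. Both $c_k$ and tenseness are determined by the deletions to the left of $X_k$.

An erased run $X_k$ is \emph{harmless} if $r_k=1$, $c_k=0$, $1<k<\rho$ and neither neighbouring run is erased. In that case position $g_{k-1}+1$ holds $a_k$ and precedes the images of $X_{k+1}$, and we \emph{reserve} it for $X_k$. All other erased runs are \emph{lost}. Let $j_k$ be the index of the last run of $\bx'$ which contains an image or a reserved position coming from $X_1\cdots X_k$, or $0$ if there is none. We assign to $X_k$ the possibly empty set of runs
\[
I_k=\{X'_j\mid j_{k-1}<j\le j_k\}.
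\]
The \emph{deficit} of $X_k$ is $e_k=(r_k-n_k)_+$, where $n_k$ is the number of symbols $a_k$ in $I_k$. The effect of the lost runs is measured by numbers $w_k$, defined as follows.
\begin{itemize}
\item If $X_k$ is lost, then $w_k=r_k$.
\item If $X_{k-1}$ is lost, $X_k$ is not, and $j_{k-1}>0$, then $w_k$ is the number of positions of $X'_{j_{k-1}}$ after $g_{k-1}$.
\item Otherwise $w_k=0$.
\end{itemize}
We put $W=\sum_kw_k$.

\begin{example}
Let $\bx=00100010$ and $\bx'=00010010$. For $D=\{3\}$, the run $X_2$ is lost because $c_2=1$. The run $X_3$ is tense and is mapped to positions $3,5,6$. Here $I_3=\{X'_2,X'_3\}$ and $e_3=w_3=1$. For $D=\{4,7\}$, the run $X_3$ is tense and is mapped to positions $5,6$, while $X_4$ is harmless. Now $e_3=d_3=1$ and $W=0$.
\end{example}

The remaining definitions depend on a \emph{scale}, which is an integer $R\ge1$. A run is \emph{short} if its length is at most $3R$, and \emph{long} otherwise. The \emph{truncated length} of a run of length $r$ is $\psi(r)=\min\{r,R\}$. For a word $\bz$, let $\Psi(\bz)$ be the sum of the truncated lengths of its runs. Write $\Psi_k=\Psi(X_1\cdots X_k)$ and $\Psi'_j=\Psi(X'_1\cdots X'_j)$, and put
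\[
\xi_k=\sum_{X'_j\in I_k}\psi(r'_j)-\psi(r_k),\qquad\text{so that}\qquad \xi_1+\dots+\xi_k=\Psi'_{j_k}-\Psi_k .
\]

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] At most $w_k$ symbols of $X_k$ are mapped outside $I_k$. We have $e_k\le w_k+d_k$, and $e_k\le w_k$ if $X_k$ is not tense.
\item[(ii)] We have $\xi_k\ge-e_k$. If $X_k$ is tense and $d_k=0$, then $\xi_k\ge1-e_k$. If $r_k-d_k\ge2R$, then $\xi_k\ge-w_k$.
\item[(iii)] Let $r_k-d_k\ge2R$ and $|\xi_k|+w_k<R$. Then $I_k$ contains exactly one run longer than $R$, called the \emph{main run} of $X_k$. Its symbol is $a_k$, and the other runs of $I_k$ have total length $\xi_k$. Thus at most $\xi_k+w_k$ symbols of $X_k$ are mapped outside the main run.
\item[(iv)] If $D$ is successful, then $\sum_k\xi_k\le\Psi(\bx')-\Psi(\bx)$, and the two words have a common subsequence of length $|\bx|-\sum_ke_k$.
\end{enumerate}
\end{lemma}
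\begin{proof}
(i) A lost run has $e_k=w_k$, and a harmless run has $e_k=0$. Suppose that $X_k$ is not erased. An image outside $I_k$ lies in $X'_{j_{k-1}}$. This requires $X_{k-1}$ to be lost, since otherwise that run has the symbol $a_{k-1}\ne a_k$. Hence there are at most $w_k$ such images, and $n_k\ge r_k-d_k-w_k$. If $X_k$ is not tense, its images lie in one run, which has at least $r_k$ positions after $g_{k-1}$. Either this run is in $I_k$ and $e_k=0$, or $w_k\ge r_k$.

(ii) The function $\psi$ is subadditive, so the runs of $I_k$ with symbol $a_k$ have total truncated length at least $\psi(n_k)\ge\psi(r_k)-e_k$. If $X_k$ is tense and $d_k=0$, its images are not consecutive, and $I_k$ also contains a run of another symbol. If $r_k-d_k\ge2R$, then $n_k\ge2R-w_k$, and so $\psi(n_k)\ge R-w_k$.

(iii) The total truncated length of $I_k$ is $R+\xi_k<2R-w_k\le n_k$. Hence some run of $I_k$ with symbol $a_k$ is longer than $R$. The other runs have total truncated length $\xi_k<R$, so none of them is truncated.

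(iv) The sets $I_k$ are disjoint, are in increasing order and lie in $\bx'$. For the common subsequence, take $r_k-e_k$ symbols $a_k$ from each $I_k$.
\end{proof}

\subsection{Probabilities}

Let $\Lambda$ be the number of deletions in short tense runs, and let $S$ be the number of short tense runs without deletions. For real $K>0$, we call $D$ \emph{$(R,K)$-regular} if
\[
W\le K,\qquad \Lambda\le S/2,\qquad\text{and every long run keeps at least $2R$ symbols.}
\]
A random pattern is \emph{$p$-sparse} if $\Pr(i\in D\mid D\cap[1,i-1])\le p$ always holds.

\begin{lemma}\label{lem:prob}
Let $D$ be $p$-sparse, $|\bx|=n$, $T\ge1$ and $0<K\le T$. The probability that $D$ is successful, satisfies $|\bx'|-|\bx_D|\le T$ and is not $(R,K)$-regular is
\[
O\Bigl(\frac{pT+p^2n}{K}+pR+\frac nR(9p)^{R+1}\Bigr),
\]
with an absolute implied constant.
\end{lemma}
\begin{proof}
We may assume that $pR\le1/100$. The three terms correspond to the three conditions.

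Let $E_k$ be the event that at most $T$ of the first $g_{k-1}$ positions of $\bx'$ are not images. All $E_k$ hold on the event in the statement. Put $\bar c_k=\min\{c_k,2T\}$ if $E_k$ holds, and $\bar c_k=0$ otherwise. A run $X_k$ which is not erased makes the embedding skip at least $c_k$ positions. Hence the sum of $\bar c_k$ over such runs is always at most $3T$. Given the deletions to the left of $X_k$, the value $\bar c_k$ is known and $X_k$ is erased with probability at most $p$. Therefore the sum $Z$ of $\bar c_k$ over the erased runs satisfies $\E Z\le\frac p{1-p}\,3T\le6pT$.

Let $Z'$ be the total length of the erased runs which have length at least two, have an erased neighbour, or are first or last. Then $\E Z'\le3p^2n+2p$. By Markov's inequality, $Z'+2Z\le K$ except with probability $O((pT+p^2n)/K)$.

Suppose that this inequality and all $E_k$ hold. As $K\le T$, we have $\bar c_k=c_k$ for every erased run. A lost run not counted in $Z'$ has $r_k=1\le c_k$, so the lost runs contribute at most $Z'+Z$ to $W$. Any other positive $w_k$ follows a maximal block $X_i,\dots,X_{k-1}$ of lost runs with $i>1$. The run $X_{i-1}$ is not erased, since it has an erased neighbour and is not lost. So the $w_k$ positions after $g_{i-1}=g_{k-1}$ hold the symbol $a_{i-1}\ne a_i$, and $w_k\le c_i$. Hence $W\le Z'+2Z\le K$.

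Next suppose that $\Lambda=h>S/2$. There are at most $S+h<3h$ short tense runs. Thus $h$ of the first $9Rh$ positions belonging to short tense runs are deleted. Whether a position belongs to such a run is known before the position is exposed. Therefore any $h$ prescribed places in this list exist and are deleted with probability at most $p^h$. Summing over $h\ge1$ gives at most $\sum_h\binom{9Rh}{h}p^h\le\sum_h(27Rp)^h=O(pR)$.

Finally, a long run of length $r$ which keeps fewer than $2R$ symbols has at least $h=\lfloor r/3\rfloor+1\ge R+1$ deletions. This has probability at most $\binom rhp^h\le(9p)^{R+1}$, and there are fewer than $n/R$ long runs.
\end{proof}

We now use both directions. Call $D$ \emph{$(R,K)$-tight} if it is successful, every long run keeps at least $2R$ symbols, and
\[
W+\sum_{X_k\text{ short}}e_k\le K .
\]
Below, $D'$ always denotes a pattern for $\bx'$, and its properties refer to the pair $(\bx',\bx)$.

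\begin{lemma}\label{lem:balance}
\begin{enumerate}
\item[(i)] If $D$ is successful and $(R,K)$-regular, then $\Psi(\bx)+\Lambda\le\Psi(\bx')+K$.
\item[(ii)] If $D$ and $D'$ are both successful and $(R,K)$-regular, then they are $(R,4K)$-tight.
\item[(iii)] If $D$ and $D'$ are both $(R,K)$-tight, then $\sum_k|\xi_k|\le3K$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma \ref{lem:basic}, $\Psi(\bx')-\Psi(\bx)\ge\sum_k\xi_k\ge S-\Lambda-W\ge\Lambda-K$, which is (i). For (ii), applying (i) to $D'$ gives $\Psi(\bx')\le\Psi(\bx)+K$. Hence $\Lambda\le2K$, and the sum in the definition of tightness is at most $2W+\Lambda\le4K$.

In (iii), the negative terms $\xi_k$ have sum at least $-K$ by Lemma \ref{lem:basic}(ii). The same holds for $D'$, so Lemma \ref{lem:basic}(iv) for $D'$ gives $\Psi(\bx')-\Psi(\bx)\le K$. Thus $\sum_k\xi_k\le K$, and the claim follows.
\end{proof}

\subsection{Long runs}

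From now on $\bx,\bx'\in\Z_q^n$. Runs $X_k$ and $X'_j$ are \emph{partners} if both are longer than $R$ and $|\Psi_k-\Psi'_j|<R/2$. In either word, the values of $\Psi$ at two runs longer than $R$ differ by at least $R$. So a run has at most one partner.

Consider the long runs of $\bx$ which have a strictly shorter partner. Let $U$ be the set of their positions in $\bx$, and let $U^*$ be the set of positions of their partners in $\bx'$. Define $U'$ like $U$, with the words exchanged. These sets depend only on $\bx$, $\bx'$ and $R$. Clearly $|U^*|\le|U|$ and $U^*\cap U'=\emptyset$.

\begin{proposition}\label{prop:rigid}
Let $d_L(\bx,\bx')\ge\ell$ and $R>6K$, and let $D$ and $D'$ be $(R,K)$-tight. Then
\begin{enumerate}
\item[(i)] $|D\cap U|\ge\ell-5K$ and $|D'\cap U'|\ge\ell-5K$;
\item[(ii)] $|U|-|U^*|\le|D|+4K$, and hence $|U|+|U'|\le n+|D|+4K$;
\item[(iii)] if $\bx_D=\bx'_{D'}$, then $|D\cap U|\ge|D'\cap U^*|+\ell-6K$.
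\end{enumerate}
\end{proposition}
\begin{proof}
By Lemma \ref{lem:balance}(iii), $\sum_k(|\xi_k|+w_k)\le4K<R$. So every long run $X_k$ has a main run $X'_j$. The difference $\Psi'_j-\Psi_k$ lies between $\sum_{i<k}\xi_i$ and $\sum_{i\le k}\xi_i$. Therefore
\begin{equation}\label{eq:partner}
|\Psi'_j-\Psi_k|\le3K<R/2,
\end{equation}
and the main run is the partner of $X_k$. In particular $e_k\le(r_k-r'_j)_+$, and Lemma \ref{lem:basic}(iv) gives
\begin{equation}\label{eq:dist}
\ell\le\sum_ke_k\le K+|U|-|U^*|.
\end{equation}
Of the $|U|-|D\cap U|$ undeleted symbols in $U$, all but at most $4K$ are mapped into the partner of their own run. Call these symbols \emph{aligned}. Their images lie in $U^*$, so $|U|-|U^*|\le|D\cap U|+4K$. This proves (ii), and with \eqref{eq:dist} and symmetry it proves (i).

For (iii), every symbol of $\by=\bx_D=\bx'_{D'}$ has an origin and a greedy image in each of the two words. In neither word is the image to the right of the origin. Take an aligned symbol with origin in $X_k$ and image in the partner $X'_j$. Its origin in $\bx'$ lies in a run $X'_i$ with $i\ge j$.

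Suppose that $i>j$. Let $k_{i-1}$ and $I'_i$ be defined for $D'$ as $j_{k-1}$ and $I_k$ were defined for $D$. By Lemma \ref{lem:balance}(iii) for $D'$ and by \eqref{eq:partner},
\[
\Psi_{k_{i-1}}\ge\Psi'_{i-1}-3K\ge\Psi'_j-3K\ge\Psi_k-6K>\Psi_{k-1}.
\]
Thus $k_{i-1}\ge k$. The image of our symbol in $\bx$ lies in a run of index at most $k$, and hence outside $I'_i$. By Lemma \ref{lem:basic}(i) for $D'$, this happens for at most $K$ symbols altogether. Every other aligned symbol has its origin in $U^*$. Consequently $|U^*|-|D'\cap U^*|\ge|U|-|D\cap U|-5K$, and (iii) follows from \eqref{eq:dist}.
\end{proof}

\section{Number of channels}\label{sec:upper}

\subsection{The leading terms}

We first record two properties of $Q$. Every value of $Y_{1/2}$ has probability at most $t^{-1/2}$, so $Q(t,\ell)\le\ell/\sqrt t$. Moreover, binomial distributions are unimodal, so a least likely value in an interval is at one of its ends. Removing such values one at a time shows that
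\begin{equation}\label{eq:Q}
Q(t,\ell')\ge\frac{\ell'}{\ell}\,Q(t,\ell)\ge Q(t,\ell)-\frac{\ell-\ell'}{\sqrt t}\qquad(1\le\ell'\le\ell).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume that $\delta<1/100$. Since $t/n\le\delta^4$, the lower bounds follow from Proposition \ref{prop:lower}. For the upper bounds, let $d_L(\bx,\bx')\ge\ell$, and let $D$ and $D'$ be uniformly random patterns of size $t$. Put
\[
R=\lceil\sqrt t\,\rceil,\qquad K=\delta\sqrt t,\qquad T=t,\qquad p=\frac{t}{\delta n}=\frac{\delta^3}{\sqrt t}.
\]

The conditional deletion probabilities $(t-|D\cap[1,i]|)/(n-i)$, $0\le i<n$, form a non-negative martingale with mean $t/n$. By the maximal inequality, they all stay at most $p$ with probability at least $1-\delta$. Capping them at $p$ therefore gives a $p$-sparse pattern which equals $D$ with probability at least $1-\delta$. We have $pT/K=\delta^2$, $p^2n/K=\delta$, $pR\le2\delta^3$ and $p^2n/R\le\delta^2$. By Lemma \ref{lem:prob}, the probability that $D$ is successful but not $(R,K)$-regular is $O(\delta)$. The same holds for $D'$.

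If one of the two directions has no successful regular pattern of size $t$, then $N^m_{\bx,\bx'}\le N^{nm}_{\bx,\bx'}=O(\delta)\binom nt$ and we are done. Otherwise all successful regular patterns are $(R,4K)$-tight by Lemma \ref{lem:balance}(ii). Proposition \ref{prop:rigid} applies with $4K$ in place of $K$, and gives $|U|-|U^*|\le2t$ and $|U|+|U'|\le n+2t$. We shall also use that, by Markov's inequality,
\begin{equation}\label{eq:small}
\Pr(|D\cap V|>K)\le\frac{2t^2}{nK}=2\delta^3\qquad\text{whenever }|V|\le2t.
\end{equation}

\emph{The non-multiset model.} By symmetry we may assume that $|U|\le n/2+t$. Choose $U_0\subseteq U$ with $|U_0|\le n/2$ and $|U\setminus U_0|\le2t$. By Proposition \ref{prop:rigid}(i), \eqref{eq:small} and \eqref{eq:DF},
\[
\Pr(\bx_D\preceq\bx')\le\Pr(|D\cap U_0|\ge\ell-21K)+O(\delta)\le\Pr(Y_{1/2}\ge\ell-21K)+O(\delta).
\]
The interval $[\ell-21K,\ell)$ contains at most $21K$ integers. So the right-hand side is at most $\Pr(Y_{1/2}\ge\ell)+O(\delta)$, as required.

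\emph{The multiset model.} By matching patterns with equal outputs, couple $D$ and $D'$ so that $\Pr(\bx_D=\bx'_{D'})=N^m_{\bx,\bx'}/\binom nt$. Choose $U_0\subseteq U$ with $|U_0|=|U^*|$. Then $H=|D\cap U_0|$ and $H'=|D'\cap U^*|$ have the same distribution. Put $\ell'=\ell-\lfloor25K\rfloor$. If $\ell'\le0$, then $Q(t,\ell)=O(\delta)$ and there is nothing to prove. Otherwise Proposition \ref{prop:rigid}(iii) and \eqref{eq:small} give, for every integer $b$,
\begin{align*}
\Pr(\bx_D=\bx'_{D'})&\le\Pr(H\ge H'+\ell')+O(\delta)\\
&\le\Pr(H'<b)+\Pr(H\ge b+\ell')+O(\delta)\\
&=1-\Pr(b\le H<b+\ell')+O(\delta).
\end{align*}
For the best $b$, this is at most $1-Q(t,\ell')+O(\delta)$ by \eqref{eq:DF}. Inequality \eqref{eq:Q} completes the proof.
\end{proof}

\begin{example}
For $t=4$ and single-deletion-correcting codes we have $Q(4,2)=5/8$. The worst case therefore needs asymptotically $\frac{11}{16}\binom n4$ channels in the non-multiset model and $\frac38\binom n4$ in the multiset model. For $t=2$ and no code, $Q(2,1)=4/9$ is attained at $\alpha=1/3$. Thus $N_q^m(n,1,2)\sim5n^2/18$, which matches the wordpair in \cite[Remark 13]{JLL}.
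\end{example}

For large $t$, both answers can be written with the standard normal distribution function $\Phi$.

\begin{corollary}\label{cor:gauss}
If $t\to\infty$ and $t=o(n^{2/3})$, then, uniformly in $q$ and $\ell\le t$,
\[
\frac{N_q^{nm}(n,\ell,t)}{\binom nt}=\Phi\Bigl(\frac{t-2\ell}{\sqrt t}\Bigr)+o(1),\qquad
\frac{N_q^{m}(n,\ell,t)}{\binom nt}=2\Phi\Bigl(-\frac{\ell}{\sqrt t}\Bigr)+o(1).
\]
\end{corollary}
\begin{proof}
The first formula follows from the central limit theorem. For the second, we need $Q(t,\ell)=2\Phi(\ell/\sqrt t)-1+o(1)$. If $\ell\le t^{1/3}$, both sides are $o(1)$. Let $\ell>t^{1/3}$, and let $\sigma$ be the standard deviation of $Y_\alpha$. For $\sigma\le t^{1/4}$, the maximum over $b$ in the definition of $Q$ is $1-o(1)$ by Chebyshev's inequality. For $\sigma>t^{1/4}$, it is $2\Phi(\ell/(2\sigma))-1+O(1/\sigma)$ by the Berry--Esseen theorem. The main term is least at $\sigma=\sqrt t/2$.
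\end{proof}

\subsection{The threshold}

The proof above used a scale $R$ between $t^2/n$ and $n/t$. When $t^3\ge n^2$ there is no room for such a scale, and a run of length $R$ usually contains deletions. However, as long as $R=o((n/t)\log n)$, such a run stays intact with probability $n^{-o(1)}$. We show that this is enough.

\begin{proof}[Proof of Theorem \ref{thm:threshold}(i)]
The first assertion follows from Proposition \ref{prop:lower}. Suppose that the second fails. Then, for some fixed $\eta>0$ and infinitely many $n$, there are words with $d_L(\bx,\bx')\ge\ell\ge(1/2+\varepsilon)t$ and $N^{nm}_{\bx,\bx'}\ge3\eta\binom nt$. We consider only large such $n$, and implied constants may depend on $\eta$. By Theorem \ref{thm:main} we have $t^3\ge n^2/\log n$. Hence
\[
\tau=t/n=n^{-1/3+o(1)}\qquad\text{and}\qquad s=t^2/n=n^{1/3+o(1)}.
\]
We use two scales. One is $L=\lceil n^{1/4}\rceil$. The other is an integer $R$ with $R/s\to\infty$ and $\tau R=o(\log n)$, which exists because $\tau s=o(\log n)$. In this proof $\Psi$, $\xi_k$ and main runs refer to the scale $L$, while $U$ and $U'$ refer to the scale $R$. Recall that $e_k$ and $w_k$ do not depend on the scale. All random patterns now delete each position independently with probability $\tau$.

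\medskip
\noindent\textbf{Claim 1:} If $|\bz|\le n$ and $\Pr(\bz_D\preceq\bz')\ge1/4$, then
\[
\Psi(\bz)-\Psi(\bz')\le O\bigl(\tau^2|\bz|+\tau(|\bz'|-|\bz|)_+\bigr).
\]

\noindent\textit{Proof of Claim 1.} Put $\gamma=\tau|\bz|+(|\bz'|-|\bz|)_+$ and $T=16\gamma+1$. By Markov's inequality, $|\bz'|-|\bz_D|\le T$ with probability at least $15/16$. Apply Lemma \ref{lem:prob} at scale $L$ with $K=C\tau T$, where the constant $C$ is so large that the bound is below $1/16$. It follows that a successful $(L,K)$-regular pattern exists. By Lemma \ref{lem:balance}(i), $\Psi(\bz)-\Psi(\bz')\le16C\tau\gamma+C\tau$. The left-hand side is an integer and $C\tau\le1/2$, so it is at most $32C\tau\gamma$. This proves Claim 1.
\medskip

Additional deletions preserve success, and $\Pr(|D|\ge t)\to1/2$. Hence $D$ is successful for $(\bx,\bx')$ with probability at least $\eta$. With probability $1-o(1)$ we also have
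\begin{equation}\label{eq:typical}
|D|\le2t,\qquad |D\cap U|\le\tau|U|+t^{2/3},\qquad d_k\le2\tau r_k+\log^2n\quad\text{for all }k.
\end{equation}
The first two bounds follow from Chebyshev's inequality, and the last from $\E\,2^{d_k}\le\exp(\tau r_k)$. Call $D$ \emph{typical} if it is successful, satisfies \eqref{eq:typical} and is $(L,C's)$-regular. By Lemma \ref{lem:prob} with $T=2t$, the constant $C'$ can be chosen so that $D$ is typical with probability at least $\eta/2$. The same holds for $D'$. By Lemma \ref{lem:balance}, every typical $D$ therefore satisfies
\begin{equation}\label{eq:scaleL}
W+\sum_{r_k\le3L}e_k+\sum_k|\xi_k|=O(s).
\end{equation}

\noindent\textbf{Claim 2:} Some typical pattern is $(R,O(s))$-tight.

\noindent\textit{Proof of Claim 2.} Call $X_k$ \emph{medium} if $3L<r_k\le3R$. By \eqref{eq:typical} and \eqref{eq:scaleL}, it is enough to find a typical $D$ for which the medium runs have total deficit $O(s)$. For typical $D$, a medium run has $e_k\le w_k+2\log^2n$. We may thus discard any $n^{1/4}$ medium runs.

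Let $A_1,\dots,A_h$ be the runs of $\bx$ longer than $3L$, and let $B_i$ be the possibly empty part of $\bx$ between $A_i$ and $A_{i+1}$. Given a typical $D$, call $i\in[1,h-1]$ \emph{tame} if the sum of $|\xi_k|+w_k$ over the runs of $A_iB_iA_{i+1}$ is less than $L/2$. By \eqref{eq:scaleL}, at most $M=O(s/L)=n^{1/12+o(1)}$ indices are not tame. If $i$ is tame, then $A_i$ and $A_{i+1}$ have main runs $A'_i$ and $A'_{i+1}$, each containing images of its own run. Let $B'_i$ be the part of $\bx'$ between them. Lemma \ref{lem:basic}(iii) gives
\begin{equation}\label{eq:buffer}
|\Psi(B'_i)-\Psi(B_i)|\le\sum_{X_k\text{ in }A_iB_iA_{i+1}}|\xi_k|<L/2 .
\end{equation}
Summing over the tame indices, we get
\begin{equation}\label{eq:sums}
\sum_i|\Psi(B'_i)-\Psi(B_i)|=O(s),\qquad\sum_i(|B'_i|-|B_i|)_+=O(t).
\end{equation}
For the second bound, note that every image in $B'_i$ comes from $B_i$, $A_i$ or $A_{i+1}$. There are $O(s)$ images of the last two kinds altogether, and only $|D|\le2t$ positions of $\bx'$ are not images.

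The \emph{profile} of $D$ consists of the set of tame indices together with their runs $A'_i$ and $A'_{i+1}$. Given $A'_i$, at most one later run longer than $L$ can be $A'_{i+1}$ in \eqref{eq:buffer}. So a profile is determined by the indices which are not tame and by one run of $\bx'$ for each maximal interval of tame indices. There are thus at most $(n+1)^{2M+1}$ profiles. Fix one such that
\begin{equation}\label{eq:profile}
\Pr(D\text{ is typical and has this profile})\ge\exp(-n^{1/10}).
\end{equation}
From now on the runs $A'_i$ and the words $B'_i$ are fixed, and they satisfy \eqref{eq:sums}.

Discard each medium run $A_i$ for which $i-1$ and $i$ are not both tame. For a remaining medium run $A_i$, with symbol $a$, put
\[
v_i=(|A_i|-|A'_i|)_+,\qquad u_i=\min\{\lceil v_i/2\rceil,L\}.
\]
If $v_i\ge1$, consider the two events
\begin{equation}\label{eq:events}
(B_{i-1})_D\,a^{u_i}\preceq B'_{i-1}\qquad\text{and}\qquad a^{u_i}(B_i)_D\preceq B'_i,
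\end{equation}
where the subscript $D$ denotes what remains of that part of $\bx$. Let $G_i$ be the event that $A_i$ has no deletions, the first symbol after $A_{i-1}$ is not deleted, and both events in \eqref{eq:events} fail.

No typical pattern with our profile lies in $G_i$. Indeed, if the first symbol after $A_{i-1}$ is not deleted, then all images of $B_{i-1}A_iB_i$ lie strictly between $A'_{i-1}$ and $A'_{i+1}$. If, moreover, $A_i$ has no deletions, then at least $v_i$ of its images lie outside $A'_i$. At least $u_i$ of them are on the same side of $A'_i$, and this gives one of the events \eqref{eq:events}.

The event $G_i$ depends only on the deletions in $B_{i-1}A_iB_i$. So the events $G_i$ with indices of the same parity are independent, and \eqref{eq:profile} implies that $\sum_i\Pr(G_i)\le2n^{1/10}$. If both events in \eqref{eq:events} have probability less than $1/4$, then
\[
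\Pr(G_i)\ge(1-\tau)^{3R}(1/2-\tau)=n^{-o(1)}.
\]
This can hold for at most $n^{1/10+o(1)}$ indices, and we discard these runs as well. Fewer than $n^{1/4}$ runs have been discarded in total.

For each remaining $i$ with $v_i\ge1$, one of the events \eqref{eq:events} has probability at least $1/4$. Allowing deletions in $a^{u_i}$ can only increase that probability. Claim 1, applied to $\bz=B_{i-1}a^{u_i}$ or $\bz=a^{u_i}B_i$, gives for some $j\in\{i-1,i\}$
\[
u_i\le\Psi(B'_j)-\Psi(B_j)+O\bigl(\tau^2(|A_i|+|B_j|)+\tau(|B'_j|-|B_j|)_+\bigr).
\]
Each $j$ is used at most twice. By \eqref{eq:sums}, $\sum_iu_i=O(s+\tau^2n+\tau t)=O(s)$.

Now take any typical $D$ with our profile, and let $A_i=X_k$ be a remaining medium run. Since $A'_i$ is its main run, $e_k\le v_i$. Also $e_k\le w_k+2\log^2n<L$. Hence $e_k\le2u_i$, and Claim 2 follows.
\medskip

By symmetry, Claim 2 also holds for $(\bx',\bx)$. Let $D$ and $D'$ be the two patterns so obtained. As $R/s\to\infty$, Proposition \ref{prop:rigid} applies to them. Together with \eqref{eq:typical}, it gives
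\[
2\ell\le|D\cap U|+|D'\cap U'|+O(s)\le\tau(|U|+|U'|)+2t^{2/3}+O(s)\le(1+o(1))t.
\]
This contradicts $\ell\ge(1/2+\varepsilon)t$.
\end{proof}

\begin{remark}
If $t=o(n)$, there are only $O(t/n)\binom nt$ patterns of size less than $t$. Theorem \ref{thm:main}, Corollary \ref{cor:gauss} and Theorem \ref{thm:threshold}(i) therefore also hold when each channel makes \emph{at most} $t$ deletions.
\end{remark}

\begin{remark}
The errors in Theorem \ref{thm:main} are additive. When a main term is smaller than $\delta$, the theorem gives an upper bound but not the order of magnitude. We also leave open the non-multiset model for $t^3=\Theta(n^2\log n)$, and the multiset model beyond $t=o(n^{2/3})$.
\end{remark}

\end{document}
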